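# A SHORT PROOF OF TANINO'S SENSITIVITY FORMULA IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Preface

Tanino showed that the contingent derivative of the perturbation map of a finite-dimensional convex vector optimization problem, with differentiable objective, consists of the minimal points of the linearized problem. His theorem concerns a normally minimal value at an interior parameter. It assumes that nearby feasible sets are closed, that the value is attained by a unique decision, and that an upper pseudo-Lipschitz condition holds. This paper gives a short proof under the same assumptions. One separation argument leads to a global linear bound on feasible decisions, and both inclusions of the formula then follow from a single construction. No theory of semicontinuous set-valued maps or of recession cones is needed.

## Contents

1. Introduction
2. Assumptions and preliminary observations
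3. Contingent derivative of the perturbation map
4. Conclusion

References

## 1. Introduction

Let $P\subset R^p$ be a pointed closed convex cone, possibly with empty interior, and write $y\le y'$ when $y'-y\in P$. Given a function $f:R^n\times R^m\to R^p$ and a set-valued map $X$ from $R^m$ to $R^n$, we study the problems

$$
P\text{-minimize}\quad f(x,u)\quad\text{subject to}\quad x\in X(u), \tag{1.1}
$$

indexed by $u\in R^m$. For $S\subset R^p$, let $\operatorname{Min}_P S$ consist of those $y\in S$ for which $z\in S$ and $z\le y$ force $z=y$. The attainable values and the minimal values of (1.1) are

$$
Y(u):=\{f(x,u)\mid x\in X(u)\},\qquad W(u):=\operatorname{Min}_P Y(u). \tag{1.2}
$$

The map $W$ is the perturbation map.

The main theorem of Tanino [9, Theorem 5.3] expresses the contingent derivative of $W$ through the derivatives of $f$ and $X$. It holds for convex problems with differentiable $f$, under conditions (1)–(5) of Section 2. His proof combines a chain rule for $Y$ with two inclusions between the derivatives of $W$ and $Y$. It also requires that every attainable value of a nearby problem lie above a minimal one. These steps rest on a study of semicontinuity, recession cones and closedness of $Y(u)$.

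The convex case was pursued by Shi [8] and by Kuk, Tanino and Tanaka [3]. Luc, Soleimani-damaneh and Zamani [4] treated nonconvex problems at uniformly efficient values. Bao and Cao [1] recently obtained second-order formulas under hypotheses that include bounded level sets and the absence of certain recession directions.

Here we prove Tanino's theorem directly from its hypotheses. The simplification comes from using normal minimality first. With the nominal point moved to the origin, this allows us to turn the pseudo-Lipschitz condition, a *local* estimate for the *equation* $f(x,u)=y$, into a *global* estimate for the *inequality* $f(x,u)\le y$:

$$
x\in X(u),\quad f(x,u)\le y\quad\Longrightarrow\quad \|x\|\le c\,\|(u,y)\|. \tag{1.3}
$$

This one estimate gives both the existence of minimal points and the boundedness of their difference quotients.

## 2. Assumptions and preliminary observations

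Throughout, $f$ is differentiable and the following assumption is in force.

**Convexity Assumption (CA).** The graph of $X$ is convex, and $f$ is $P$-convex:

$$
f(\alpha v+(1-\alpha)v')\le \alpha f(v)+(1-\alpha)f(v')\qquad (v,v'\in R^n\times R^m,\ 0\le\alpha\le1).
$$

We write $P^o=\{\mu\mid\langle\mu,d\rangle\le0\text{ for all }d\in P\}$, $\operatorname{dom}Y=\{u\mid Y(u)\neq\emptyset\}$ and

$$
\tilde X(u,y):=\{x\in X(u)\mid f(x,u)=y\}.
$$

The next three notions are those used in [9].

**Definition 2.1.** Let $F$ be a set-valued map and $\bar y\in F(\bar u)$. The *contingent derivative* $DF(\bar u,\bar y)(u)$ is the set of all $y$ for which there are positive numbers $h_k\to0$ and vectors $(u^k,y^k)\to(u,y)$ with $\bar y+h_ky^k\in F(\bar u+h_ku^k)$.

**Definition 2.2.** A point $\hat y\in W(\hat u)$ is *normally $P$-minimal* in $Y(\hat u)$ if every $\mu\ne0$ satisfying $\langle\mu,y-\hat y\rangle\le0$ for all $y\in Y(\hat u)+P$ belongs to $\operatorname{int}P^o$.

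**Definition 2.3.** A map $F$ is *upper pseudo-Lipschitzian* at a point $(\bar u,\bar y)$ of its graph if there is $M>0$ with the following property: for every $(u,y)$ in the graph near $(\bar u,\bar y)$, some point of $F(\bar u)$ is within distance $M\|u-\bar u\|$ of $y$.

Fix $\hat u\in R^m$ and $\hat y\in W(\hat u)$, and let $\hat x\in\tilde X(\hat u,\hat y)$. Tanino's conditions are:

(1) $\hat u\in\operatorname{int}(\operatorname{dom}Y)$;

(2) $\hat y$ is normally $P$-minimal in $Y(\hat u)$;

(3) $X(u)$ is closed for all $u$ near $\hat u$;

(4) $\tilde X(\hat u,\hat y)=\{\hat x\}$;

(5) $\tilde X$ is upper pseudo-Lipschitzian at $((\hat u,\hat y),\hat x)$.

After a translation we may take $(\hat x,\hat u,\hat y)=(0,0,0)$. We abbreviate the contingent derivatives at the origin to $DX$, $DY$, $DW$, and put

$$
A:=\nabla_xf(0,0),\qquad B:=\nabla_uf(0,0),\qquad L(u):=A\cdot DX(u)+Bu .
$$

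By (CA), the set $G$ below is convex, and hence so is its projection $E$:

$$
G:=\{(x,u,y)\mid x\in X(u),\ f(x,u)\le y\},\qquad E:=\{(u,y)\mid y\in Y(u)+P\}.
$$

Both sets contain the origin.

Suppose that $h_k>0$, $h_k\to0$, $(x^k,u^k)\to(x,u)$ and $h_kx^k\in X(h_ku^k)$. Differentiability gives

$$
z^k:=\frac{f(h_kx^k,h_ku^k)}{h_k}\ \longrightarrow\ Ax+Bu\in L(u). \tag{2.1}
$$

Since $h_kz^k\in Y(h_ku^k)$, it follows that

$$
L(u)\subset DY(u). \tag{2.2}
$$

As $f$ is continuous, conditions (4) and (5) give

$$
\|x\|\le M\,\|(u,f(x,u))\|\qquad\text{for all }(x,u)\text{ near }(0,0)\text{ with }x\in X(u). \tag{2.3}
$$

We use three textbook facts from finite-dimensional convex analysis [5, Theorems 6.1 and 11.3, Corollary 14.6.1].

* If $C$ is convex, $0\in C$ and $v\in\operatorname{int}C$, then $sv\in\operatorname{int}C$ for $0<s\le1$.
* A convex set with nonempty interior can be separated by a hyperplane from any nonempty convex set that misses this interior.
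* The polar of a pointed closed convex cone has nonempty interior.

Note also that

$$
\langle\mu,d\rangle<0\qquad\text{for }\mu\in\operatorname{int}P^o,\ d\in P\setminus\{0\}, \tag{2.4}
$$

because $\mu+\varepsilon d\in P^o$ for small $\varepsilon>0$.

## 3. Contingent derivative of the perturbation map

We begin with the inclusion of [9, Theorem 5.2]. The idea of applying normal minimality to a hyperplane supporting $E$ is Tanino's. He obtains the hyperplane as a limit of supporting hyperplanes, whereas we obtain it by one separation.

**Lemma 3.1.** Under (1) and (2), $DW(u)\subset\operatorname{Min}_PDY(u)$ for every $u\in R^m$.

(Proof). Let $y\in DW(u)$, with $h_ky^k\in W(h_ku^k)$ as in Definition 2.1. Clearly $y\in DY(u)$. Suppose that $y-d\in DY(u)$ for some $d\in P\setminus\{0\}$.

By minimality, $(h_ku^k,\,h_ky^k-\varepsilon d)\notin E$ for all $\varepsilon>0$, so $h_k(u^k,y^k)\notin\operatorname{int}E$. Hence no point $t(u,y)$ with $t>0$ lies in $\operatorname{int}E$. Indeed, otherwise $t(u^k,y^k)\in\operatorname{int}E$ and $h_k<t$ for large $k$, which would give $h_k(u^k,y^k)\in\operatorname{int}E$.

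Separating $\{t(u,y)\mid t>0\}$ from $E$, we obtain $(\lambda,\mu)\ne0$ such that

$$
\langle\lambda,u'\rangle+\langle\mu,y'\rangle\ \le\ 0\ \le\ \langle\lambda,u\rangle+\langle\mu,y\rangle\qquad\text{for all }(u',y')\in E. \tag{3.1}
$$

(If $\operatorname{int}E=\emptyset$, take a normal of suitable sign to a hyperplane containing $E$.)

If $\mu=0$, then (1) and (3.1) force $\lambda=0$. Thus $\mu\neq0$, and (3.1) with $u'=0$ gives $\mu\in\operatorname{int}P^o$ by (2). The left inequality in (3.1) survives positive scaling and limits, so it holds at the point $(u,y-d)$ of the graph of $DY$. Comparison with the right inequality gives $\langle\mu,d\rangle\ge0$, contrary to (2.4). ∎

Next we prove the estimate (1.3).

**Lemma 3.2.** Under (1), (2), (4) and (5), there is $c>0$ such that $\|x\|\le c\,\|(u,y)\|$ for all $(x,u,y)\in G$.

(Proof). Otherwise, for each $k$, some point of $G$ satisfies $\|x\|>k\|(u,y)\|$. Shrinking this point toward the origin preserves both the inequality and membership in $G$. We therefore have points

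$$
h_k(x^k,u^k,y^k)\in G,\qquad 0<h_k\le 1/k,\qquad \|x^k\|=1,\qquad (u^k,y^k)\to0 .
$$

Pass to a subsequence along which $x^k$ converges. By (2.1) and (2.2), the quotients $z^k$ converge to some $z\in DY(0)$. Since $z^k\le y^k$, we have $z\le0$. But $0\in DW(0)$, so Lemma 3.1 gives $z=0$. Now (2.3), divided by $h_k$, yields the contradiction

$$
1=\|x^k\|\le M\,\|(u^k,z^k)\|\to0 .\qquad ∎
$$

We can now prove Tanino's theorem, which we state in the original coordinates.

**Theorem 3.1** ([9, Theorem 5.3]). Let $f$ be differentiable, and let (CA) and (1)–(5) hold. Then, for every $u\in R^m$,

$$
DW(\hat u,\hat y)(u)=\operatorname{Min}_P\big[\nabla_xf(\hat x,\hat u)\cdot DX(\hat u,\hat x)(u)+\nabla_uf(\hat x,\hat u)\cdot u\big]. \tag{3.2}
$$

(Proof). We must show that $DW(u)=\operatorname{Min}_PL(u)$. Both inclusions will follow from one claim:

$$
\text{for each }y\in DY(u)\text{ there is }z\in DW(u)\cap L(u)\text{ with }z\le y. \tag{3.3}
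$$

To prove it, take $h_ky^k\in Y(h_ku^k)$ as in Definition 2.1, and let

$$
S_k:=\{x\in X(h_ku^k)\mid f(x,h_ku^k)\le h_ky^k\}.
$$

This set is nonempty. It is bounded by Lemma 3.2, and for large $k$ it is closed by (3). Fix $\mu\in\operatorname{int}P^o$, let $h_kx^k$ maximize $\langle\mu,f(\cdot,h_ku^k)\rangle$ on $S_k$, and put $h_kz^k=f(h_kx^k,h_ku^k)$. Then

$$
z^k\le y^k\qquad\text{and}\qquad h_kz^k\in W(h_ku^k).
$$

Indeed, a point of $X(h_ku^k)$ whose value is below $h_kz^k$ and different from it would lie in $S_k$, and by (2.4) it would contradict the choice of the maximizer.

Lemma 3.2 also gives $\|x^k\|\le c\,\|(u^k,y^k)\|$, so $x^k$ converges along a subsequence. By (2.1), $z^k$ then converges to some $z\in L(u)$. The last display shows that $z\le y$ and $z\in DW(u)$, which proves (3.3).

Let $y\in\operatorname{Min}_PL(u)$. By (2.2), the claim applies to $y$. Since $z\in L(u)$, minimality gives $y=z\in DW(u)$.

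Conversely, let $y\in DW(u)$. By Lemma 3.1, $y$ is minimal in $DY(u)$, so the claim gives $y=z\in L(u)$. Being minimal in the larger set $DY(u)$, the point $y$ is minimal in $L(u)$. ∎

**Remark 3.1.** In [9] the theorem is deduced from Theorems 5.1 and 5.2 and Proposition 5.2. These depend on the semicontinuity results of Lemmas 2.2–2.4 and on the uniform compactness result of Proposition 5.1. Theorem 5.1 also assumes that $Y(u)\subset W(u)+P$ near $\hat u$, which is supplied by Proposition 4.1 and the recession cone results of Lemmas 4.2–4.4. In the proof above, Lemma 3.1 takes the place of Theorem 5.2, while Lemma 3.2 and the claim (3.3) replace all the rest.

Under (1)–(5), two of those prerequisites become consequences. The maximization step gives $Y(u)\subset W(u)+P$ whenever $X(u)$ is closed. Taking instead $h_kx^k\in\tilde X(h_ku^k,h_ky^k)$ gives $z^k=y^k$, and hence the chain rule $DY(u)=L(u)$. In particular, $DW(u)=\operatorname{Min}_PDY(u)$. Tanino proves his intermediate results under weaker assumptions than (1)–(5), and we do not recover them in that generality.

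**Remark 3.2.** The order of the two lemmas matters, because Lemma 3.2 fails without normal minimality. Let $m=n=1$, $p=2$, $P=R^2_+$, $X(u)=R$ and $f(x,u)=(x,x^2)$. Then $W(u)=\{(x,x^2)\mid x\le0\}$, and conditions (1), (3), (4) and (5) hold at the origin. Condition (2) fails for $\mu=(0,-1)$. The points $(-t,0,(0,t^2))$, $t>0$, belong to $G$ and violate every linear bound as $t\to0$. Formula (3.2) fails too, since $0\in DW(u)$ while $L(u)=R\times\{0\}$ has no minimal point.

**Remark 3.3.** Several devices used above come from earlier work.

* Replacing a sequence of attainable values by minimal values below them is the starting point of [9, Theorem 5.1].
* Finding a minimal point by optimizing a strictly monotone functional on a compact section is standard; see [7] for background and [1, Lemma 3.8].
* The normalization in Lemma 3.2 is familiar from the graphical derivative criterion for isolated calmness [2] and from boundedness criteria for convex sets [6]. It also appears in [1, Lemma 3.4].

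In [1], local boundedness of level sets and the absence of nonzero linearized feasible directions $x$ with $Ax\le0$ are assumed, as hypotheses $(A_1)$ and $(A_5)$. The contribution here is to derive the global bound (1.3) from Tanino's own hypotheses and to deduce his formula from it. Our step-by-step comparison is with [9] and the first-order arguments in [1]. The full texts of [3], [4] and [8] were not available to us.

## 4. Conclusion

For convex problems with differentiable objective, Tanino's formula under conditions (1)–(5) follows from a separation, a rescaling and a maximization over a compact set. Normal minimality and convexity turn the local pseudo-Lipschitz condition into the global bound (1.3). That bound supplies the compactness previously drawn from stability theory, so the sensitivity theorem can be proved independently of that theory.
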